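\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}_{\mathrm{1v1}}}
\newcommand{\Ione}{\mathcal{I}_{\mathrm{1v1}}}
\newcommand{\Itwo}{\mathcal{I}_{\mathrm{2v1}}}

\begin{document}

\title{Dilemma in the Turret-Attacker Game:\\ A Short Proof by Reduction to Two Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can feedback save a defender that would be deceived in open loop?
We consider the game of Shishika, Von Moll, Maity and Dorothy, in which a Turret faces two Attackers whose common maximum speed is one of two known values.
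Their main theorem concerns a Turret that starts between the Attackers and outside a certain reachability set, with the two speeds calling for opposite turning directions.
It states that the Attackers can force the Turret to guess their speed.
We give a short proof.
The Attackers join a path that defeats the clockwise sweep to one that defeats the counterclockwise sweep, and use the Turret's angle as the parameter along the result.
The proof covers the theorem whenever the Turret's two one-on-one winning regions against fast Attackers are not nested.
For nested regions we show that the original statement is false, and we prove a corrected one provided that the larger region is not the whole circle.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} agent whose top speed is unknown to its opponent may gain by moving slowly.
Shishika, Von Moll, Maity and Dorothy~\cite{source} showed this for a Turret that defends a disk against two Attackers.
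From some initial states, the Turret should turn one way to capture two slow Attackers, and the other way to capture one fast Attacker.
A Turret that commits to a direction must therefore guess.
The difficulty is that it need not commit: it can wait, or turn back and forth, in the hope of reaching a state where one direction serves both purposes.

The main theorem of~\cite{source}, its Theorem~3, gives a condition under which this hope can be defeated.
Its proof tracks the Turret's distances to two moving boundaries, and switches between two Attacker strategies according to which distance is smaller.
It has to estimate the motion of each boundary under each strategy.
One boundary comes from the solution of the two-Attacker game and is defined by a transcendental equation, which is differentiated implicitly.

We avoid these estimates by observing that the Turret moves on a line, and that the Attackers can retrace their steps.
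Suppose they have one plan against a Turret that keeps turning clockwise (CW), and another against a Turret that keeps turning counterclockwise (CCW).
They can advance along a plan when the Turret turns away from its initial angle, and retreat along it when the Turret turns back.
The state then depends only on the Turret's current angle, so hesitation achieves nothing.
A small inward drift stops the Turret from hesitating forever.

This paper contributes:
(i)~a reduction from arbitrary Turret strategies to the two sweeps, valid from every initial state;
(ii)~a proof of \cite[Thm.~3]{source}, for Attackers on opposite sides of the Turret (Assumption~\ref{as:geo}), that uses no formula for the two-Attacker game and no switching between plans; and
(iii)~a counterexample and a correction for the case of nested winning regions (Remark~\ref{rem:nested}).
The only result we import is the solution of the one-Attacker game.

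\subsection{Related Work}

\paragraph*{Deception about Speed}
The model, the theorem, and the idea of comparing the two sweeps come from~\cite{source}, which builds on the complete-information games of~\cite{local,circular,runner}.
The plan that we use against the CW sweep is the Slow-Speed Fast-Heading strategy of~\cite{source}, and its analysis is essentially that of \cite[Lemmas~1 and~4]{source}, which we redo.
Later work treats hidden speeds in the homicidal chauffeur game~\cite{chauffeur} and in a planar reach-avoid game~\cite{wu}, and hidden types in linear-quadratic games~\cite{lq}.
We know of no other proof of the theorem considered here.

\paragraph*{Following the Opponent}
Occupying a Lipschitz image of the opponent's position is a classical device in pursuit games, as in the guarding of a shortest path by Aigner and Fromme~\cite{aigner}.
Steering toward the nearest point of a moving set is the extremal aiming of Krasovskii and Subbotin~\cite{ks}.
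Lemma~\ref{lem:tether} applies these two ideas to a path assembled from two open-loop plans.

\section{Preliminaries}
This section recalls the game and its winning regions, and then defines what it means to defeat a sweep.

\subsection{Problem Formulation}
The target is the unit disk.
The Turret sits at the origin, and its angle $\theta_T$, which we treat as a real number, satisfies $|\dot\theta_T|\le1$.
Attacker $A_k$, $k=1,2$, has position $\x_k$, polar coordinates $(r_k,\theta_k)$, and speed at most $\nu$.
Let $\Delta_k\in[0,\pi]$ be the angle between $A_k$ and the Turret's line of sight.
The Attacker is removed by \emph{capture} when $\Delta_k=0$, or by \emph{breach} when $r_k=1$ and $\Delta_k>0$.
Both Attackers are in play at $t=0$.
The payoff $J$ is the number of breaches.

The speed limit $\nu$ is either $s$ (slow) or $f$ (fast), where $0<s<f\le1$, and we put $\alpha=s/f$.
The Attackers know $\nu$, while the Turret sees only their past positions and speeds.
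A motion is \emph{slow} if neither Attacker exceeds speed $s$.
A strategy is \emph{information limiting} if it produces slow motions and does not depend on $\nu$.

\subsection{Winning Regions}
Define
\begin{equation}
 w(r;\nu)=\int_1^r\!\sqrt{\nu^{-2}-q^{-2}}\,dq,\quad
 V_k(\nu)=\Delta_k-w(r_k;\nu).
\end{equation}
Note that $w$ is increasing in $r$, with slope at most $1/\nu$.

\begin{fact}[One-Attacker game \cite{local,circular}]\label{fact}
Let $A_k$ have maximum speed $\nu$.
If $V_k(\nu)>0$, it can breach whatever the Turret does.
If $V_k(\nu)\le0$, the Turret can capture it whatever it does.
\end{fact}

We write $\Theta_k$ for the set of Turret angles with $V_k(f)\le0$.

A \emph{sweep} turns at full rate in one direction until the first removal, and then plays the one-Attacker game.
Against a slow motion the first removal comes in finite time, since $|\dot\theta_k|\le s<1$.
A sweep is \emph{winning} if it captures both Attackers against every slow motion.
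Two properties are immediate.
A winning sweep remains winning as it proceeds against a slow motion.
Also, $V_1(s),V_2(s)\le0$ wherever a sweep is winning, by Fact~\ref{fact}.

As in~\cite{source}, we place $A_1$ on the CCW side and $A_2$ on the CW side.

\begin{assumption}\label{as:geo}
At $t=0$ we have $\theta_T-\pi\le\theta_2<\theta_T<\theta_1\le\theta_T+\pi$, and $\Theta_1$ is not the whole circle, i.e., $w(r_1;f)<\pi$.
\end{assumption}

On the Turret's arc between the Attackers, let $\Theta_{12}$ (resp.\ $\Theta_{21}$) be the set of angles from which the CCW (resp.\ CW) sweep is winning.
These are the slow winning regions for the capture orders $A_1\to A_2$ and $A_2\to A_1$.
They are computed in~\cite{source,runner}, but we need only their definition.
The \emph{mismatch region} and the \emph{2v1 overlap} are
\begin{equation}
 \M=\Theta_{21}\cap\Theta_1,\qquad \Itwo=\Theta_{12}\cap\Theta_{21}.
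\end{equation}
From $\M$, a Turret that knows $\nu$ secures $J=0$ by turning CW if $\nu=s$, and $J\le1$ by turning CCW if $\nu=f$.

The edges of $\Theta_1$ and $\Theta_2$ on the Turret's side are
\begin{equation}
 a=\theta_1-w(r_1;f),\qquad b=\theta_2+w(r_2;f).
\end{equation}
As functions of $\x_1$ and $\x_2$, both have gradients of squared norm $r_k^{-2}+(f^{-2}-r_k^{-2})=f^{-2}$.
Hence
\begin{equation}\label{eq:rate}
 |\dot a|\le\alpha,\quad|\dot b|\le\alpha\quad\text{along every slow motion.}
\end{equation}
The \emph{1v1 overlap} and its \emph{reachability set} are
\begin{equation}\label{eq:R}
 \Ione=[a,b],\quad
 \R=\Big\{\theta:\alpha\Big|\theta-\frac{a+b}{2}\Big|\le\frac{b-a}{2}\Big\},
\end{equation}
both empty if $a>b$.

\begin{remark}[Nested Regions]\label{rem:nested}
In~\cite{source}, $\R$ is defined from the center and width of the arc in which $\Theta_1$ and $\Theta_2$ meet, and the proof takes one end of this arc from each region.
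This gives \eqref{eq:R} when the regions are not nested, and $w(r_1;f)<\pi$ is then automatic.
If $\Theta_1\subset\Theta_2$, a Turret in $\M$ lies in $\R$ under either definition, so the theorem says nothing.
If $\Theta_2\subset\Theta_1$, the appendix of~\cite{source} uses the arc $\Theta_2$ in place of $[a,b]$.
Example~\ref{ex} shows that the theorem is false with that choice, so we keep \eqref{eq:R} throughout.
\end{remark}

\subsection{Exposure and Traps}

\begin{definition}[Exposed State]
A state is \emph{exposed} if
\begin{equation}
 W\triangleq\max\big\{V_1(s),\,V_2(s),\,\min\{V_1(f),V_2(f)\}\big\}>0.
\end{equation}
\end{definition}

By Fact~\ref{fact}, from an exposed state with both Attackers in play, either slow Attackers can score once or fast Attackers can score twice.
If an information-limiting strategy leads there, the Turret's play up to that moment is the same for both speeds.
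So for one of the two speeds it does worse than it could have done from $\M$ with complete information.
This is the dilemma.
Note that $W$ is continuous, and that no state with $\theta_T\in\M$ is exposed.

\begin{definition}[Trap]
A \emph{trap} for a sweep is a slow motion from the initial state, on an interval $[0,\tau]$ with $\tau>0$, such that against this sweep neither Attacker is removed on $[0,\tau]$ and the state at time $\tau$ is exposed.
\end{definition}

\section{Forcing the Dilemma}
We first show that two traps suffice to defeat every Turret strategy.
We then find the two traps and deduce the theorem.

\subsection{From Two Sweeps to All Strategies}

\begin{lemma}\label{lem:tether}
Suppose both sweeps have traps.
Then there are an information-limiting state feedback and a time $T$ such that, against every Turret motion, the state becomes exposed before time $T$ with both Attackers in play.
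Under this feedback $r_1$ and $r_2$ decrease.
\end{lemma}

\begin{proof}
Take $\theta_T(0)=0$.
Let $\mathbf{y}^+_k$ on $[0,\tau_+]$ and $\mathbf{y}^-_k$ on $[0,\tau_-]$ be the paths of $A_k$ in the CCW and CW traps.
Join them into one $s$-Lipschitz path on $K=[-\tau_-,\tau_+]$:
\begin{equation}
 \X_k(\theta)=\begin{cases}\mathbf{y}_k^+(\theta),&\theta\ge0,\\ \mathbf{y}_k^-(-\theta),&\theta\le0.\end{cases}
\end{equation}
Extend $\X_k$ by constants outside $K$.
The \emph{reference state} at $\theta$ has the Turret at $\theta$ and each $A_k$ at $\X_k(\theta)$.
By compactness there is $m>0$ such that the reference states have $\Delta_1,\Delta_2\ge2m$ throughout $K$, and $W\ge2m$ at both ends of $K$.
Choose $\eta\in(0,1)$ with $\arcsin\eta+\eta/s\le m$, and put $\delta=\eta/\max_k r_k(0)$.

Let $\p_k$ be the point nearest to $\x_k$ on the segment from the origin to $(1-\delta)\X_k(\theta_T)$, and let $\rho_k=\|\x_k-\p_k\|$.
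The feedback is
\begin{equation}\label{eq:feedback}
 \dot\x_k=(1-\delta)s\,\frac{\p_k-\x_k}{\max\{\rho_k,\eta\}}-\delta s\,\frac{\x_k}{r_k}.
\end{equation}
It has norm at most $s$ and does not involve $\nu$.
It is continuous in $\theta_T$ and Lipschitz in $\x_k$ for $r_k\ge1$, so each Turret motion determines a unique trajectory.

Since the segment contains the origin, the nearest-point property gives $\langle\x_k-\p_k,\p_k\rangle\ge0$, and so $\langle\x_k-\p_k,\x_k\rangle\ge0$.
This has two consequences.
First, $\dot r_k\le-\delta s$.
Second, each point of the segment moves at speed at most $(1-\delta)s$, so at almost every time with $\rho_k>\eta$,
\[
 \dot\rho_k\le(1-\delta)s+\langle\dot\x_k,\x_k-\p_k\rangle/\rho_k\le0.
\]
As $\rho_k(0)=\delta r_k(0)\le\eta$, we have $\rho_k\le\eta$ at all times.

Because $r_k\ge1$, the bearing of $A_k$ is therefore within $\arcsin\eta$ of that of $\X_k(\theta_T)$.
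Moreover $r_k\le\|\X_k(\theta_T)\|+\eta$.
By the choice of $\eta$, each of $\Delta_k$, $V_k(s)$ and $V_k(f)$, and hence $W$, is at most $m$ below its value in the reference state at $\theta_T$.

Let $t_1>0$ be the first time at which the Turret reaches an end of $K$ or an Attacker reaches the target.
Then $t_1\le T\triangleq(r_1(0)-1)/(\delta s)$.
On $[0,t_1]$ we have $\Delta_k\ge m$, so there is no capture.
If $\theta_T(t_1)$ is an end of $K$, then $W(t_1)\ge m$.
If $r_k(t_1)=1$, then $W(t_1)\ge V_k(s)=\Delta_k\ge m$ as well.
By continuity, $W>m/2$ shortly before $t_1$.
\end{proof}

\subsection{The Two Traps}
Define, from the initial state,
\begin{equation}
 t_a=\frac{\theta_T-a}{1+\alpha},\qquad t_b=\frac{\theta_T-b}{1-\alpha}.
\end{equation}
Under Assumption~\ref{as:geo}, $\theta_T\in\Theta_1$ means $\theta_T\ge a$, that is, $t_a\ge0$.
In that case
\begin{equation}\label{eq:race}
 \theta_T\notin\R\iff t_a<t_b.
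\end{equation}
Indeed, the right side rearranges to $\theta_T>u$, where $u=\frac{a+b}{2}+\frac{b-a}{2\alpha}$.
If $a\le b$, then $\R$ is an interval that contains $a$ and has upper end $u$.
If $a>b$, then $u<a$ and both sides hold.

\begin{lemma}\label{lem:traps}
Let Assumption~\ref{as:geo} hold.
\begin{enumerate}
\item[(a)] If $\theta_T\notin\Theta_{12}$, the CCW sweep has a trap.
\item[(b)] If $\theta_T\in\Theta_1\setminus\R$, the CW sweep has a trap.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose there is no trap.
Then against every slow motion $V_1(s),V_2(s)\le0$ before the first removal, and by continuity also at that removal.
The removal is thus a capture, and Fact~\ref{fact} gives a second one.
So $\theta_T\in\Theta_{12}$.

(b) Let $A_1$ move along $\nabla a$ and $A_2$ along $-\nabla b$, both at speed $s$.
Then both radii decrease, $\dot a=\alpha$, and $\dot b=-\alpha$.
Against the CW sweep, at time $t$,
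\[
 \theta_T-a=(1+\alpha)(t_a-t),\quad \theta_T-b=(1-\alpha)(t_b-t),
\]
and $0\le t_a<t_b$ by \eqref{eq:race}.

The angle $\theta_T-\theta_2$ decreases from at most $\pi$, and it exceeds $w(r_2;f)$ while $t<t_b$.
So $V_2(f)>0$ and $A_2$ is not captured during that time.
The angle $\theta_1-\theta_T$ is positive and increasing, and it is at most $w(r_1;f)<\pi$ while $t\le t_a$.
So $A_1$ neither is captured nor reaches the target during that time.

If $A_2$ reaches the target by time $t_a$, then $V_2(s)>0$ just before it does.
Otherwise, just after $t_a$ we have $w(r_1;f)<\theta_1-\theta_T<\pi$, so $V_1(f)$ and $V_2(f)$ are both positive.
Either way we have a trap.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[{cf.\ \cite[Thm.~3]{source}}]\label{thm:main}
Let Assumption~\ref{as:geo} hold, let $\R$ be given by \eqref{eq:R}, and suppose that initially
\begin{equation}\label{eq:hyp}
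 \theta_T\in\M,\qquad\theta_T\notin\Theta_{12},\qquad\theta_T\notin\R.
\end{equation}
Then the Attackers have an information-limiting state feedback with the following properties, against every Turret motion.
\begin{enumerate}
\item[(i)] The state becomes exposed in uniformly bounded time, with both Attackers in play. In particular, the Turret leaves $\M$ before it makes any capture.
\item[(ii)] For as long as the Turret stays in $\M$, it enters neither $\Ione$ nor $\Itwo$.
\item[(iii)] If it stays in $\M$ until $\M$ vanishes, then $\Ione=\Itwo=\varnothing$ at that moment.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:tether} and~\ref{lem:traps} give (i).
For the rest, suppose $\theta_T\in\M$ throughout $[0,t_0]$.
Then the state has not yet been exposed.
Also $\theta_T\ge a$ at $t_0$ by continuity, since $w(r_1;f)$ stays below $\pi$.

(ii) We show that $\theta_T>b$ and $\theta_T\notin\Theta_{12}$ at $t_0$.
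If not, let the Turret sweep from $t_0$ on, CW if $\theta_T\le b$ and CCW otherwise.
This sweep is winning, so $V_1(s),V_2(s)\le0$ until the first removal.
By \eqref{eq:rate} the Turret remains in $[\theta_2,b]$ or in $[a,\theta_1]$, respectively, so one of $V_2(f),V_1(f)$ stays nonpositive.
This Turret is never exposed, contradicting (i).

(iii) Suppose an overlap is nonempty at $t_0$.
We claim that some $z\in\Theta_{21}$ has $z>a$.
If $a\le b$, take $z=\theta_T>b$.
Otherwise take $z\in\Itwo$.
Then $z>\theta_T\ge a$, for if $z\le\theta_T$, the winning CCW sweep from $z$ would pass through $\theta_T$ against Attackers at rest, giving $\theta_T\in\Theta_{12}$.
Now the CW sweep from $z$ remains winning as it proceeds, so $z-h\in\M$ at time $t_0+h$ for all small $h\ge0$.
Thus $\M$ does not vanish at $t_0$.
\end{proof}

\begin{remark}[Comparison with \cite{source}]
The configuration in (iii) is the dilemma scenario of \cite[Thm.~1]{source}.
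A Turret that leaves $\M$ sooner has only made its guess sooner, and (i) shows that it still pays for one of the two speeds.
The condition $\theta_T\notin\Theta_{12}$ is part of the standing assumption of \cite[Secs.~V--VI]{source} that the two turning directions do not match, and it is used in the first step of the proof there.
The further hypothesis made there, that two fast Attackers cannot both be captured, is not needed.
Unlike the switching rule of~\cite{source}, the law \eqref{eq:feedback} is built for the given initial state, but it uses neither a clock nor the Turret's control.
\end{remark}

\section{Escaping the Dilemma}
The reduction to two sweeps loses nothing.
This confirms that \eqref{eq:R} is the right reachability set, whether or not the regions are nested.
The last assertion below corresponds to \cite[Thm.~2]{source}.

\begin{theorem}\label{thm:converse}
From any initial state, the Turret has a deterministic strategy that secures $J=0$ when $\nu=s$ and $J\le1$ when $\nu=f$ if and only if some sweep has no trap.
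Under Assumption~\ref{as:geo}, the CW sweep has no trap when $\theta_T\in\M\cap\R$.
\end{theorem}

\begin{proof}
If both sweeps have traps, the Attackers use \eqref{eq:feedback} until $W\ge m/2$.
They then play their one-Attacker strategies at their true speed, and one of the two guarantees fails.

If a sweep has no trap, the Turret follows it for as long as the motion is slow, which keeps $W\le0$.
If a higher speed appears before the first removal, then $\nu=f$ and some $V_k(f)\le0$, so the Turret can capture that Attacker.
Otherwise $V_1(s),V_2(s)\le0$ at the first removal.
That removal is a capture, and a second follows if $\nu=s$.

Finally, let $\theta_T\in\M\cap\R$, so that $t_b\le t_a$ by \eqref{eq:race}.
Against any slow motion, \eqref{eq:rate} shows that the CW sweep has $\theta_T\ge a$ up to time $t_a$, and $\theta_T\le b$ from time $t_b$ on.
So some $V_k(f)\le0$ until the first removal.
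Since the sweep is winning, $V_1(s),V_2(s)\le0$ as well, and there is no trap.
\end{proof}

\begin{example}[Nested Regions]\label{ex}
Let $s=1/2$, $f=1$, $\theta_T=0$, $(r_1,\theta_1)=(2,0.2)$ and $(r_2,\theta_2)=(1.1,-0.1)$.
From $w(r;1)=\sqrt{r^2-1}-\arccos(1/r)$ we get $w(r_1;f)\approx0.685$ and $w(r_2;f)\approx0.029$.
Thus $a\approx-0.485$, $b\approx-0.071$, and $\Theta_2\subset\Theta_1$.

The CW sweep captures a slow $A_2$ by time $0.2$, and $A_2$ cannot reach the target earlier.
Until then $a<-0.38<\theta_T$, so $V_1(s)\le V_1(f)\le0$ and $A_1$ is captured too.
Hence $\theta_T\in\M$.
Against Attackers at rest, the CCW sweep captures $A_1$ with $\Delta_2=0.3>0.2\ge w(r_2;s)$, so $\theta_T\notin\Theta_{12}$.
Since $V_2(f)>0$, fast Attackers cannot both be captured.
The reachability set built from the arc $\Theta_2$ is $\{\theta:|\theta+0.1|\le2w(r_2;f)\}$, which excludes $\theta_T$.

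With that set, all hypotheses of \cite[Thm.~3]{source} hold.
Yet $t_b\approx0.14<0.32\approx t_a$, so by Theorem~\ref{thm:converse} the Turret attains the complete-information outcome for both speeds without guessing.
\end{example}

\section{Conclusion}
We showed that the Turret can avoid guessing the Attackers' speed exactly when one of its two sweeps has no trap.
The reason is that the Attackers can tie their positions to the Turret's angle, which removes any benefit from waiting or reversing.
The forcing theorem of~\cite{source}, corrected for nested regions, then follows from the definition of a winning region and a comparison of two times.

\end{document}
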